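# Risk-Sensitive Control without State Augmentation: A Complexity and Non-Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make a distributional reinforcement learning agent risk-sensitive is to let it act greedily for a risk measure of its predicted return. Dabney et al. (2018a) asked whether this scheme converges for some class of risk measures. We answer negatively for all risk measures that satisfy three mild axioms, including Value-at-Risk, CVaR, expected utility, and mean-variance. For each of them except the mean, and each rational discount factor, value iteration can oscillate forever, and finding an approximate fixed point is PPAD-complete at constant accuracy. Approximating the best stationary policy is NP-hard. We also prove that tabular quantile Q-learning with greedy targets can fail to converge with probability one, even in its risk-neutral form.

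## 1 Introduction

Many applications of reinforcement learning (RL) judge a policy by more than its average return. Distributional RL (Bellemare et al., 2017) suggests a simple way to serve them. The agent learns the return distribution of every state-action pair, scores each distribution with a risk measure, and uses the best-scoring action in its Bellman target. We call this the *risk-greedy rule*. It underlies implicit quantile networks (IQN; Dabney et al., 2018a) and requires no memory of past rewards.

The alternative is to augment the state. Hau et al. (2024) add a risk level and obtain a convergent Q-learning algorithm for finite-horizon Value-at-Risk (VaR). Their update differs from IQN mainly in maximizing over actions separately at each quantile, and they remark that IQN's rule has no clear optimality criterion. That rule is indeed known to be suboptimal for conditional VaR (CVaR; Lim and Malik, 2022). One might still hope that it is a stable and cheap heuristic for a well-chosen risk measure. Dabney et al. (2018a) left open whether its scores converge to a fixed point for some class of risk-sensitive policies.

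We show that there is no such choice. Within a broad class, *every* risk measure other than the mean has the following three properties.

1. Finding an approximate fixed point of the risk-greedy rule is PPAD-complete (Theorem 3.1). It is thus as hard as finding a Nash equilibrium, although there is one agent and the model is known.
2. Value iteration oscillates from every initialization on a Markov decision process (MDP) with a single decision state (Theorem 3.2).
3. Finding a near-optimal stationary policy is NP-hard (Theorem 3.5).

In contrast, at any fixed accuracy a near-optimal *history-dependent* policy can be computed in polynomial time, for VaR and for every continuous risk measure. Dropping the state augmentation therefore turns a tractable problem into an intractable one. Our last result concerns the sampled algorithm: the tabular IQN update fails to converge almost surely on an MDP with three non-terminal states (Theorem 4.1).

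Section 2 sets up the model. Section 3 treats dynamic programming, Section 4 treats Q-learning, and Section 5 discusses earlier work.

## 2 Preliminaries and Formal Model

The claims of this section are proved in Appendix A.

**Notation.** Random variables carry a tilde and are identified with their laws. *Sums of random variables have independent terms*, except for returns along a trajectory. We write $\mathbb X_M$ for the laws on $[-M,M]$, and $\mathbb X:=\bigcup_M\mathbb X_M$. The 1-Wasserstein distance is $W$. It metrizes weak convergence on $\mathbb X_M$ and makes this set compact. A law is *connected* if its support is an interval, possibly a single point. We let $m{:}n:=\{m,\dots,n\}$.

**Risk measures.** We call $\rho(\tilde x)$ the *score* of $\tilde x$. Larger scores are preferred. The map $\rho$ is *monotone* if $\tilde x\le\tilde y$ implies $\rho(\tilde x)\le\rho(\tilde y)$. Continuity always refers to the restrictions of $\rho$ to the spaces $(\mathbb X_M,W)$.

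**Definition 2.1.** A map $\rho\colon\mathbb X\to\mathbb R$ is *admissible* if

- (A1) $\rho(c)=c$ for every constant $c$;
- (A2) $\rho(\tilde x+c)>\rho(\tilde x)$ for every $\tilde x\in\mathbb X$ and $c>0$;
- (A3) $\rho$ is continuous, or it is monotone and continuous at every connected law.

It is *risk-sensitive* if it is admissible and is not the mean.

**Example 2.2.** Let $\operatorname{VaR}_\alpha[\tilde x]:=\max\{\tau\mid\mathbb P[\tilde x<\tau]\le\alpha\}$. Each probability measure $\omega$ on $(0,1)$ defines a *distorted expectation* $\int\operatorname{VaR}_\alpha[\tilde x]\,\omega(d\alpha)$. This family contains VaR, CVaR (with $\omega$ uniform on $(0,\alpha)$), spectral measures, and the distortions used with IQN. Its members are admissible. For (A3), a connected law has a continuous quantile function, so weak convergence to it implies convergence of every quantile, and dominated convergence applies.

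Mean-variance and mean-standard-deviation scores are continuous and admissible. So is $u^{-1}(\mathbb E[u(\tilde x)])$ for every continuous, strictly increasing $u$, which includes entropic risk.

Our constructions start from two lotteries with nearly equal scores and clearly different means.

**Lemma 2.3.** If $\rho$ is risk-sensitive, there are an integer $K\ge2$, a number $d\in(0,1]$, and laws $\tilde x,\tilde y$ with support exactly $[-K,K]$ such that
$$\rho(\tilde y-d)<\rho(\tilde x)<\rho(\tilde y+d),\qquad \mathbb E[\tilde y]-\mathbb E[\tilde x]\ge10d.$$

The next lemma lets us replace such laws by finite lotteries.

**Lemma 2.4.** Let $\rho$ be admissible and let $\mathcal K\subseteq\mathbb X_M$ be a compact set of connected laws. For each $g>0$ there is $\delta>0$ such that $|\rho(\mu)-\rho(\nu)|\le g$ whenever $\mu\in\mathcal K$, $\nu\in\mathbb X_M$, and $W(\mu,\nu)\le\delta$.

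**MDPs and the risk-greedy rule.** An MDP has finite sets of states and actions, transition probabilities $p(s,a,s')$, rewards $r(s,a,s')\in[-R,R]$, and a rational discount factor $\gamma\in(0,1)$. Terminal states are absorbing and pay zero. The return is $\sum_{t\ge0}\gamma^tr(\tilde s_t,\tilde a_t,\tilde s_{t+1})$, and it is bounded by $\bar R:=R/(1-\gamma)$.

A *table* $\eta$ assigns a law $\eta(s,a)\in\mathbb X_{\bar R}$ to each state-action pair. The distance $W$ between tables is the maximum over pairs. For a stationary randomized policy $\pi$, the distributional Bellman operator is
$$(\mathcal T^\pi\eta)(s,a):=\text{the law of }\ r(s,a,\tilde s')+\gamma\tilde g,$$
where $\tilde s'\sim p(s,a,\cdot)$, $\tilde a'\sim\pi(\cdot|\tilde s')$, and $\tilde g\sim\eta(\tilde s',\tilde a')$ are drawn in turn. It is a $\gamma$-contraction for $W$, and its fixed point $\eta^\pi$ lists the return distributions of $\pi$ (Bellemare et al., 2017).

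**Definition 2.5.** A pair $(\eta,\pi)$ is an *$\epsilon$-fixed point* if $W(\eta,\mathcal T^\pi\eta)\le\epsilon$ and, for every state $s$,
$$\sum_a\pi(a|s)\,\rho(\eta(s,a))\ \ge\ \max_a\rho(\eta(s,a))-\epsilon .$$

This notion is permissive, which strengthens our lower bounds. It allows any randomization among ties, softmax policies at low temperature, and the projection error of a fine quantile or categorical representation.

## 3 Risk-Greedy Dynamic Programming

This section assumes that the model is known. Proofs are in Appendix B.

### 3.1 Fixed Points and Value Iteration

Fix $\rho$, $\gamma$, an integer $R$, and a rational $\epsilon>0$. The problem $\mathrm{Greedy}(\rho,\gamma,R,\epsilon)$ takes an MDP with rational data and asks for an $\epsilon$-fixed point with finitely supported rational laws. Only the MDP is part of the input.

**Theorem 3.1.** Let $\rho$ be admissible and let $\gamma\in(0,1)$ be rational.

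(a) For all $R$ and $\epsilon$, $\mathrm{Greedy}(\rho,\gamma,R,\epsilon)$ always has a solution and belongs to PPAD. If $\rho$ is the mean, it is solvable in polynomial time.

(b) If $\rho$ is not the mean, there are $R$ and $\epsilon>0$ for which it is PPAD-hard, even with two actions and a bounded number of successors per state.

The lower bound applies to learning algorithms too, since a known model can be simulated. Unless PPAD has randomized polynomial-time algorithms, no choice of step sizes, loss function, or target network reaches an $\epsilon$-fixed point in polynomial time on all MDPs. For value iteration itself, we need no complexity assumption.

**Theorem 3.2.** For each risk-sensitive $\rho$ and each $\gamma$, there are $\epsilon>0$ and an MDP with two actions, go and stop, that differ only at one state $v$, such that the following holds. Let tables $\eta_i$ satisfy $W(\eta_{i+1},\mathcal T^{\pi_i}\eta_i)\le\epsilon$, where $\pi_i(\cdot|s)$ is uniform on some nonempty set of maximizers of $\rho(\eta_i(s,\cdot))$. Then
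$$\rho(\eta_i(v,\mathrm{go}))-\rho(\eta_i(v,\mathrm{stop}))$$
is at least $\epsilon$ infinitely often and at most $-\epsilon$ infinitely often.

For the mean, the scores of the exact iteration follow ordinary value iteration. The mean is therefore the only admissible measure whose scores converge on all MDPs.

### 3.2 From a Risk Measure to a Circuit

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Thm. 2.1). An instance is a circuit, possibly cyclic, in which each node is the output of exactly one gate. One must label the nodes with $0$, $1$, or $\bot$, where $0$ and $1$ are called *pure*. There are two kinds of gates.

- NOR has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output must be pure, and both must equal the input if it is pure.

It is convenient to use one kind of gate. A *network* is a finite set of nodes, each with a *type* in $\{1,2\}$ and two input nodes, which may coincide. A labeling is *valid* if

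- (G1) a node whose inputs are both $0$ has label $1$;
- (G2) a node with an input $1$ has label $0$;
- (G3) of two nodes with the same inputs and different types, at least one is pure.

Finding a valid labeling is PPAD-hard. The output of a NOR gate becomes a node of type 1. For a PURIFY gate with input $u$, add a node $u'$ of type 1 with inputs $(u,u)$, and give the two outputs the inputs $(u',u')$ and the types 1 and 2.

We represent each node by a state with the actions stop (label $0$) and go (label $1$). For CVaR the construction is explicit.

**Example 3.3.** Let $\rho$ be CVaR at a rational level $\alpha\le1/4$, and let $c_1=-13\gamma/32$ and $c_2=-15\gamma/32$. At a node of type $j$, stop terminates, paying $c_j$ with probability $\alpha$ and $1$ otherwise. With probability $\alpha$, go pays $-\gamma$ and moves to a uniformly chosen input. Otherwise it terminates with reward $0$.

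Stop has score $c_j$ and mean in $[5/8,1]$. Returns never exceed $1$, so the return of go is nonpositive. Its score is therefore $\gamma(m-1)$, where $m$ is the mean return from a random input. This score is at least $-12\gamma/32$ if both inputs stop, and at most $-16\gamma/32$ if one input goes. It always differs from $c_1$ or from $c_2$ by at least $\gamma/32$.

Hence, for $\epsilon<\gamma/32$, it is PPAD-hard to find a stationary $\pi$ that uses only actions whose scores under $\eta^\pi$ are within $\epsilon$ of the best. All rewards lie in $[-1,1]$.

In the example, each node decides by its score, while the nodes that read it respond to its mean. A general $\rho$ has no formula and need not be differentiable or convex. The following lemma shows that a suitable background lottery nevertheless makes it respond to means.

**Lemma 3.4.** Take $K,d,\tilde x,\tilde y$ from Lemma 2.3 and let $M:=K+3$. There are an integer $k\ge2$ with $h:=\gamma^k\le d/M$, a law $\tilde z=\tilde x+\tilde e$ with $|\tilde e|\le d$, and numbers $\rho(\tilde y-d)<\tau_0<\tau_1<\rho(\tilde y+d)$ such that $\rho(\tilde z+h\tilde y)=\tau_1$ and
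$$\rho(\tilde z+h\tilde w)\le\tau_0\qquad\text{for all }\tilde w\in\mathbb X_M\text{ with }\mathbb E[\tilde w]\le\mathbb E[\tilde y]-d.$$

The proof adds many small copies of $\tilde y$ to $\tilde x$ and replaces them, one at a time, by the most favorable lotteries of lower mean. By the law of large numbers, the total effect is nearly a sure loss. Some single replacement must therefore lower the score. Because the conclusion is uniform in $\tilde w$, the gates work regardless of what happens further downstream.

### 3.3 Stationary and History-Dependent Policies

One could abandon greediness and search directly for a good stationary policy, as policy gradient methods do. This is also hard for every risk-sensitive measure. Let $\rho(\pi)$ denote the score of the return from a given initial state.

**Theorem 3.5.** For each risk-sensitive $\rho$ and each $\gamma$, there are $R$ and $\epsilon>0$ such that it is NP-hard to find a stationary randomized policy $\pi$ with
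$$\rho(\pi)\ge\sup_{\pi'\text{ stationary}}\rho(\pi')-\epsilon.$$
This holds for two-action MDPs that terminate within a constant number of steps.

With memory the difficulty disappears. The next statement follows from standard state augmentation (Bäuerle and Ott, 2011; Mannor and Tsitsiklis, 2011), and we include it for comparison.

**Proposition 3.6.** Let $\rho$ be continuous, or be VaR at a rational level in $(0,1)$. For fixed $\gamma$, $R$, and $\epsilon$, a policy that is $\epsilon$-optimal among all history-dependent randomized policies can be computed in polynomial time.

## 4 Quantile Q-learning with Greedy Targets

Decreasing step sizes average over policies, so they might damp the oscillation of Theorem 3.2. Theorem 3.1 does not exclude very slow convergence either. We now exclude it for the tabular quantile update. The proof is in Appendix C.

Fix $J\ge2$, levels $\alpha_j:=(2j-1)/(2J)$, and a probability vector $\omega=(\omega_j)_{j\in1:J}$. The algorithm stores quantile estimates $q_i(s,j,a)$, which are held at zero in terminal states. In round $i$ it first selects, with arbitrary tie-breaking,
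$$a_i^\star(s)\in\operatorname*{argmax}_aQ_i(s,a),\qquad Q_i(s,a):=\sum_j\omega_j\,q_i(s,j,a).$$
It then samples $s'\sim p(s,a,\cdot)$ independently for each non-terminal $s$ and each $a$, and sets
$$q_{i+1}(s,j,a):=q_i(s,j,a)+\beta_i\Big(\alpha_j-\frac1J\sum_{j'=1}^J\mathbb I\big\{r(s,a,s')+\gamma q_i(s',j',a_i^\star(s'))<q_i(s,j,a)\big\}\Big).\tag{1}$$
This is a stochastic subgradient step on the quantile loss. A point mass $\omega$ gives the VaR-greedy rule, and other weights give the distortions of IQN. Uniform weights give the tabular form of QR-DQN (Dabney et al., 2018b).

**Theorem 4.1.** For every $J\ge2$, $\omega$, and $\gamma$, there is an MDP with three non-terminal states and two actions such that the following holds. For every initialization and all deterministic step sizes $\beta_i>0$ with $\sum_i\beta_i=\infty$ and $\sum_i\beta_i^2<\infty$, the sequence $(Q_i)$ generated by (1) almost surely does not converge.

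The theorem includes the risk-neutral weights. This is consistent with Section 3, because the average of finitely many quantiles is not the mean.

## 5 Related Work and Discussion

Convergence of distributional methods is established for policy evaluation (Bellemare et al., 2017; Rowland et al., 2024; Cheng et al., 2026) and for mean-greedy categorical control with a unique optimal policy (Rowland et al., 2018). Difficulties with risk-greedy control are discussed by Bellemare et al. (2023, Ch. 7). Lim and Malik (2022) and Zhou et al. (2023) show that it misses the intended objective. Marthe et al. (2023) show that, in undiscounted finite-horizon problems, dynamic programming without augmentation optimizes only linear and exponential utilities. Positive results with augmentation include Hau et al. (2024), Pires et al. (2025), and Muni et al. (2026). To our knowledge, neither the complexity of risk-greedy fixed points nor non-convergence for all risk measures had been established.

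Exact fixed points are the consistent plans of Strotz (1955); see Cao and Wang (2026) for recent existence results in time-inconsistent MDPs. Stationary equilibria of stochastic *games* are PPAD-hard (Daskalakis et al., 2023; Farina et al., 2026), and the latter work also reduces from Pure-Circuit. Those reductions give different rewards to different players. Here all states share one reward function and one arbitrary risk measure. Mannor and Tsitsiklis (2011) prove NP-hardness for exact mean-variance problems, and Bahmani et al. (2026) do so for stationary policies under several discount factors.

Several of our arguments have antecedents. The idea behind Lemma 3.4, that many small gambles or a background risk expose the mean, appears in Samuelson (1963) and Mu et al. (2024). Using memorylessness to enforce a consistent truth assignment goes back to Littman (1994). The three-cycle in Theorem 4.1 resembles the game of Jordan (1993), and Lemma C.1 is in the spirit of Pemantle (1990).

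Our results have limits. The constants for a general $\rho$ come from compactness and are not explicit. The essential infimum and supremum are not admissible. We treat the time-homogeneous discounted setting in which IQN is used; with a finite horizon and a time index, backward induction yields a greedy policy. Finally, Theorem 4.1 covers synchronous sampling with the quantile loss. Asymptotic convergence under the Huber loss remains open, although Theorem 3.1 applies to that variant as well.

## Appendix A: Proofs of Section 2

### A.1 Proof of Lemma 2.3

We first show that $\rho$ differs from the mean at some connected law. Suppose not, and take $\tilde w\in\mathbb X_M$. Let $\tilde u$ be uniform on $[-M,M]$ and independent of $\tilde w$. Using an independent coin, let $\tilde w^+$ equal $\max\{\tilde w,\tilde u\}$ with probability $\delta$ and $\tilde w$ otherwise. Define $\tilde w^-$ likewise with the minimum.

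Both laws are connected and within $2M\delta$ of $\tilde w$, and $\tilde w^-\le\tilde w\le\tilde w^+$. Their scores are their means, which tend to $\mathbb E[\tilde w]$ as $\delta\to0$. Either alternative in (A3) then gives $\rho(\tilde w)=\mathbb E[\tilde w]$. Thus $\rho$ is the mean, a contradiction.

Now take a connected $\tilde w$ with $\rho(\tilde w)\ne\mathbb E[\tilde w]$. By (A1), $\tilde w$ and the constant $\rho(\tilde w)$ are connected laws with equal scores and different means. Name them $\tilde x_0,\tilde y_0$ so that $\Delta:=\mathbb E[\tilde y_0]-\mathbb E[\tilde x_0]>0$, and let $d:=\min\{1,\Delta/20\}$. By (A2),
$$\rho(\tilde y_0-d)<\rho(\tilde x_0)<\rho(\tilde y_0+d).$$
Choose an integer $K\ge2$ with $\tilde x_0,\tilde y_0\in\mathbb X_K$. Obtain $\tilde x,\tilde y$ by mixing each with the uniform law on $[-K,K]$, with weight $\delta\in(0,1/2]$. For small $\delta$ the strict inequalities persist by (A3). The means differ by $(1-\delta)\Delta\ge10d$. ∎

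We will use the following observation repeatedly. If $|\tilde e|\le2$, then $\tilde x+\tilde e$ is connected, because its support is a union of intervals that all contain $0$. The same holds for $\tilde y+\tilde e$ and for finite mixtures of such laws.

### A.2 Proof of Lemma 2.4

Otherwise there are $\mu_n\in\mathcal K$ and $\nu_n\in\mathbb X_M$ with $W(\mu_n,\nu_n)\to0$ and $|\rho(\mu_n)-\rho(\nu_n)|>g$. Along a subsequence, both converge to one $\mu\in\mathcal K$. This contradicts continuity at $\mu$. ∎

## Appendix B: Proofs of Section 3

Since $\rho$ and $\gamma$ are fixed, an algorithm or reduction may store finitely many rational constants that depend on them. None of those below evaluates $\rho$.

### B.1 Proof of Lemma 3.4

Define
$$I:=\big(\rho(\tilde y-d),\rho(\tilde y+d)\big),\qquad\mathcal L:=\{\tilde w\in\mathbb X_M\mid\mathbb E[\tilde w]\le\mathbb E[\tilde y]-d\}.$$
The set $\mathcal L$ contains $\tilde y-d$. By continuity at $\tilde x$, choose $\theta\in(0,d/(2M)]$ such that every law in $\mathbb X_M$ within $2M\theta$ of $\tilde x$ has its score in $I$. Consider $k\ge2$ with $h=\gamma^k\le\theta/2$, and let $n:=\lfloor\theta/h\rfloor$. Then $\theta/2\le nh\le\theta$ and $h\le d/M$.

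For $i\in0{:}n$, an *$i$-hybrid* is a law
$$\tilde x+\tilde u,\qquad\tilde u:=h\sum_{l=1}^n\big(\tilde w_l-\mathbb E[\tilde y]\big),$$
where $\tilde w_1,\dots,\tilde w_i\in\mathcal L$ and the other $\tilde w_l$ are copies of $\tilde y$. Since $|\tilde u|\le2M\theta\le d$, every hybrid has its score in $I$. Let $f_i$ be the supremum of the scores of the $i$-hybrids.

The variance of $\tilde u$ is at most $nh^2M^2\le\theta hM^2$, so
$$W\big(\tilde x+\tilde u,\ \tilde x+\mathbb E[\tilde u]\big)\le M\sqrt{\theta h}.$$
We have $\mathbb E[\tilde u]=0$ when $i=0$, and $\mathbb E[\tilde u]\in[-d,-\theta d/2]$ when $i=n$. Apply Lemma 2.4 to $\{\tilde x+c\mid|c|\le d\}$ and use (A2). As $k\to\infty$, this gives
$$f_0\to\rho(\tilde x),\qquad\limsup f_n\le\rho(\tilde x-\theta d/2)<\rho(\tilde x).$$

Fix $k$ so large that $f_n<f_0$. Then $f_{i+1}<f_i$ for some $i<n$. Set $\tau_0:=f_{i+1}$ and choose an $i$-hybrid with score $\tau_1>\tau_0$. Both numbers lie in $I$.

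Obtain $\tilde z$ from this hybrid by replacing $\tilde w_{i+1}$ with $0$. Then $\tilde z=\tilde x+\tilde e$ with $|\tilde e|\le2M\theta\le d$, and $\tilde z+h\tilde y$ is the chosen hybrid. For every $\tilde w\in\mathcal L$, the law $\tilde z+h\tilde w$ is an $(i+1)$-hybrid, so its score is at most $\tau_0$. ∎

### B.2 The MDP of a Network

**Constants.** Use the objects of Lemma 3.4. Set $R:=M$ and $g:=(\tau_1-\tau_0)/3$. The map $c\mapsto\rho(\tilde y+c)$ is continuous, so there are $c_1,c_2\in(-d,d)$ with
$$\rho(\tilde y+c_j)=\tau_0+jg.$$
The set
$$\mathcal K:=\{\tilde z+h\tilde w\mid\tilde w\in\mathbb X_M\}\cup\{\tilde y+c_1,\tilde y+c_2\}\subseteq\mathbb X_M$$
is compact and consists of connected laws. By Lemma 2.4, choose $0<\delta\le\min\{d,1/3\}$ such that
$$\mu\in\mathcal K,\quad\nu\in\mathbb X_{\bar R},\quad W(\mu,\nu)\le3\delta\quad\Longrightarrow\quad|\rho(\mu)-\rho(\nu)|\le g/10.\tag{2}$$
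Fix finite rational lotteries $\tilde y^\circ\in\mathbb X_K$ and $\tilde z^\circ\in\mathbb X_{K+1}$ and rationals $c_j^\circ\in[-d,d]$ within $\delta$ of $\tilde y$, $\tilde z$, and $c_j$, respectively. Finally, fix a rational $\epsilon$ with
$$0<\epsilon\le\min\{(1-\gamma)\delta/2,\ \delta g/4\}.$$

**Construction.** Each node $v$, of type $j(v)$, is a state with two actions.

- Stop pays a draw of $\tilde y^\circ+c^\circ_{j(v)}$ and terminates.
- Go selects an input $u$ uniformly, pays an independent draw of $\tilde z^\circ$ minus $hc^\circ_{j(u)}$, and reaches $u$ after exactly $k$ steps with no further reward.

Each lottery outcome leads to its own terminal state or its own chain of $k-1$ auxiliary states. The two actions coincide at those states. The MDP has a linear number of states, boundedly many successors per state, and rewards in $[-R,R]$.

For a table $\eta$, write $D(v):=\rho(\eta(v,\mathrm{go}))-\rho(\eta(v,\mathrm{stop}))$.

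**Lemma B.1.** Fix a Markov policy, possibly time-dependent, to be followed from time 1. Suppose that $\eta$ is within $\delta$ of its table of return distributions. Let $\phi_v$ be the probability that it plays go at time $k$, after go is played at node $v$ at time 0.

1. If $\phi_v\le\delta$, then $D(v)\ge g/4$.
2. If $\phi_v\ge1/3$, then $D(v)\le-g/4$.
3. If $v,v'$ have the same inputs and different types, then $\max\{|D(v)|,|D(v')|\}\ge g/4$.

*Proof.* Every return from a node is bounded in absolute value by $K+2$. Indeed, stop yields at most $K+1$, and go preserves the bound because $K+1+h(1+K+2)\le K+2$. Infinite trajectories follow by taking limits.

After go at $v$, let $\tilde w$ be the return from time $k$ on, discounted to time $k$, minus $c^\circ_{j(u)}$ for the input $u$ that is reached. Then $\tilde w\in\mathbb X_M$, and its law depends on $v$ only through the inputs of $v$. As the policy is Markov, the return of go is the independent sum $\tilde z^\circ+h\tilde w$.

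Let $\sigma:=\rho(\tilde z+h\tilde w)$. The law $\eta(v,\mathrm{go})$ is within $2\delta$ of $\tilde z+h\tilde w$, and $\eta(v,\mathrm{stop})$ is within $3\delta$ of $\tilde y+c_{j(v)}$. By (2),
$$\big|D(v)-\big(\sigma-\tau_0-j(v)g\big)\big|\le g/5.\tag{3}$$

*Claim 1.* Given stop at time $k$, the law of $\tilde w$ is $\tilde y^\circ$. If $\phi_v\le\delta$, then $W(\tilde w,\tilde y)\le(2M+1)\delta$. Since $hM\le1$, we get $W(\tilde z+h\tilde w,\tilde z+h\tilde y)\le3\delta$. Thus $\sigma\ge\tau_1-g/10$ by (2), and (3) gives $D(v)\ge7g/10$.

*Claim 2.* Given stop at time $k$, the mean of $\tilde w$ is at most $\mathbb E[\tilde y]+d$. Given go at time $k$, it is at most
$$\mathbb E[\tilde z^\circ]+hM+d\le\mathbb E[\tilde x]+4d\le\mathbb E[\tilde y]-6d.$$
If $\phi_v\ge1/3$, then $\mathbb E[\tilde w]\le\mathbb E[\tilde y]+d-7d\phi_v\le\mathbb E[\tilde y]-d$. Lemma 3.4 gives $\sigma\le\tau_0$, and (3) gives $D(v)\le-4g/5$.

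*Claim 3.* The two nodes share $\sigma$, which is at distance at least $g/2$ from $\tau_0+g$ or from $\tau_0+2g$. By (3), one of them has $|D|\ge3g/10$. ∎

### B.3 Proof of Theorem 3.1

**Step 1: Hardness.** Let $(\eta,\pi)$ be an $\epsilon$-fixed point of the MDP of a network. By contraction, $W(\eta,\eta^\pi)\le\epsilon/(1-\gamma)\le\delta$, so Lemma B.1 applies. Label $v$ with $1$ if $\pi(\mathrm{go}|v)\ge1-\delta$, with $0$ if $\pi(\mathrm{go}|v)\le\delta$, and with $\bot$ otherwise.

If $|D(v)|\ge g/4$, Definition 2.5 gives the worse action probability at most $4\epsilon/g\le\delta$. Hence $v$ has label $1$ when $D(v)\ge g/4$ and label $0$ when $D(v)\le-g/4$.

If both inputs of $v$ have label $0$, then $\phi_v\le\delta$. If one has label $1$, then $\phi_v\ge(1-\delta)/2\ge1/3$. The three claims of Lemma B.1 now give (G1)–(G3). This proves (b).

**Step 2: Membership.** Fix any $R$ and $\epsilon$. Let $\mathcal G$ be a rational grid on $[-\bar R,\bar R]$ that contains the endpoints and has mesh at most $\epsilon/8$. Let $\Delta_{\mathcal G}$ be the simplex of laws on $\mathcal G$. Let $\Pi$ split the mass at each point between its two neighboring grid points so as to preserve the mean.

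For $\mu\in\Delta_{\mathcal G}$, set $\Psi_0\mu:=(1-\lambda)\mu+\lambda U$. Here $U$ is uniform on $[-\bar R,\bar R]$, and $\lambda\in(0,1)$ is rational with $2\bar R\lambda\le\epsilon/8$. These laws are connected and form a compact set. In particular, $\rho\circ\Psi_0$ is continuous, so some rational polynomial $f$ approximates it on $\Delta_{\mathcal G}$ within $\epsilon/8$. Define $\Psi$ by replacing $U$ with a finite rational approximation. By Lemma 2.4, a sufficiently fine one gives
$$|f(\mu)-\rho(\Psi\mu)|\le\epsilon/4,\qquad W(\mu,\Psi\mu)\le\epsilon/8.$$

For a table $\mu$ with entries in $\Delta_{\mathcal G}$, define
$$\pi_\mu(a|s)\propto\Big(f(\mu(s,a))-\max_{a'}f(\mu(s,a'))+\epsilon/2\Big)_+,\qquad F(\mu):=\Pi\mathcal T^{\pi_\mu}\mu.$$
The normalizing sum is at least $\epsilon/2$. Thus $F$ maps a product of simplices to itself, is computable in polynomial time, and has a polynomially bounded Lipschitz constant. For such maps, finding a rational $\mu$ with $\|F(\mu)-\mu\|_\infty$ below a given tolerance is a total problem in PPAD (Etessami and Yannakakis, 2010, Prop. 2.2).

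Choose the tolerance so that $W(\mu,F(\mu))\le\epsilon/8$, and output $\eta:=\Psi\mu$ and $\pi:=\pi_\mu$. Every action used by $\pi$ scores within $\epsilon$ of the best under $\eta$. Each consecutive pair in the list
$$\eta,\quad\mu,\quad F(\mu),\quad\mathcal T^\pi\mu,\quad\mathcal T^\pi\eta$$
is at distance at most $\epsilon/8$. Hence $(\eta,\pi)$ is an $\epsilon$-fixed point.

**Step 3: The mean.** Compute an optimal deterministic policy $\pi$ by linear programming. The equation $\eta=\Pi\mathcal T^\pi\eta$ is linear and has a solution in the product of simplices by Brouwer's theorem, so a second linear program finds one. As $\Pi$ preserves means, the means of $\eta$ are the optimal action values. Thus $(\eta,\pi)$ is an $\epsilon$-fixed point. ∎

### B.4 Proof of Theorem 3.2

Use the MDP of the network with one node $v$, whose inputs are $(v,v)$. Consider the Markov policy that uses $\pi_{i-t}$ at each time $t\in1{:}i$ and $\pi_0$ afterwards. By repeated contraction, the distance from $\eta_i$ to its table of return distributions is at most
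$$\epsilon/(1-\gamma)+2\gamma^i\bar R,$$
which is at most $\delta$ for large $i$. Lemma B.1 then applies to $\eta_i$ with $\phi_v=\pi_{i-k}(\mathrm{go}|v)\in\{0,1/2,1\}$.

If $\phi_v=0$, then $D(v)\ge g/4$ and $\pi_i$ plays go. Otherwise $D(v)\le-g/4$ and $\pi_i$ plays stop. For all large $i$, the score differences at iterations $i$ and $i+k$ therefore have opposite signs and size at least $g/4\ge\epsilon$. ∎

### B.5 Proof of Theorem 3.5

Take $\tilde l_0:=\tilde x$ and $\tilde l_1:=\tilde y-d$ from Lemma 2.3, and let $M:=K+3$. Then
$$\rho(\tilde l_0)>\rho(\tilde l_1),\qquad\mathbb E[\tilde l_0]<\mathbb E[\tilde l_1].$$
We first find a law at which $\rho$ prefers $\tilde l_0$ at full scale and $\tilde l_1$ at a discounted scale.

**Step 1: An extremal mixture.** Choose $\theta\in(0,1/M]$ such that every law in $\mathbb X_M$ within $M\theta$ of $\tilde l_0$ scores higher than every such law within $M\theta$ of $\tilde l_1$. For large $k$, let $h:=\gamma^k$ and $n:=\lfloor\theta/h\rfloor$. For $i\in0{:}n$, let $\tilde e_i$ be $h$ times the sum of $i$ copies of $\tilde l_0$ and $n-i$ copies of $\tilde l_1$. Thus $|\tilde e_i|\le M\theta\le1$.

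For $b\in\{0,1\}$, let $\nu_{b,i}$ be the law of $\tilde l_b+\tilde e_i$. Every mixture $\nu_\lambda:=\sum\lambda_{b,i}\nu_{b,i}$ is connected, so $\lambda\mapsto\rho(\nu_\lambda)$ is continuous on the simplex. Among its maximizers, choose $\lambda^\star$ with the largest value of
$$\Phi(\lambda):=\sum_{b,i}\lambda_{b,i}(b+i).$$
Write $\nu^\star:=\nu_{\lambda^\star}$ and $\rho^\star:=\rho(\nu^\star)$.

There is an index $i$ with $\lambda^\star_{0,i}>0$. Otherwise $\nu^\star$ would be within $M\theta$ of $\tilde l_1$ and would score below $\nu_{0,0}$.

For large $k$, there is also a pair $(b,i')$ with $i'<n$ and $\lambda^\star_{b,i'}>0$. Otherwise $\nu^\star$ would be the law of $\tilde m+\tilde e_n$ for a mixture $\tilde m$ of $\tilde l_0$ and $\tilde l_1$. As $k\to\infty$, we have $\tilde e_n\to\theta\mathbb E[\tilde l_0]$ and $\tilde e_0\to\theta\mathbb E[\tilde l_1]$ in $W$. The difference
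$$\rho\big(\tilde m+\theta\mathbb E[\tilde l_1]\big)-\rho\big(\tilde m+\theta\mathbb E[\tilde l_0]\big)$$
is positive by (A2) and continuous in the mixing weight, hence bounded away from zero. By Lemma 2.4, for large $k$ we have $\rho(\tilde m+\tilde e_0)>\rho(\tilde m+\tilde e_n)$ for every $\tilde m$. This contradicts maximality.

Fix such $k,i,b,i'$ and a positive rational $\kappa<\min\{\lambda^\star_{0,i},\lambda^\star_{b,i'}\}$. For $m_1,m_2\ge0$ with $m_1+m_2\le1$, define
$$\nu(m_1,m_2):=\nu^\star+\kappa m_1(\nu_{1,i}-\nu_{0,i})+\kappa m_2(\nu_{b,i'+1}-\nu_{b,i'}).$$
This equals $\nu_\lambda$ for a probability vector with $\Phi(\lambda)=\Phi(\lambda^\star)+\kappa(m_1+m_2)$. Its score is therefore below $\rho^\star$ whenever $m_1+m_2>0$. By compactness, there is a rational $\epsilon>0$ with
$$m_1+m_2\ge1/10\quad\Longrightarrow\quad\rho(\nu(m_1,m_2))\le\rho^\star-4\epsilon.\tag{4}$$

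**Step 2: The reduction.** It is NP-hard to distinguish satisfiable 3-CNF formulas from those for which every assignment violates at least a tenth of the clauses (Håstad, 2001). Given a formula, construct the following MDP.

The initial state moves to a uniformly random clause. Two binary decisions, at times 1 and 2, select one of its literals. At time 3 the process is in the state of that literal. No reward has been paid so far.

Each variable has one state, where action $a\in\{0,1\}$ pays a draw of $\gamma^{-4}\tilde l_a$ and terminates. Action $0$ means *true*. Literal states offer no choice and behave as follows. Their payments are stated as discounted to time 0, so the actual rewards are $\gamma^{-3}$ times larger.

- *Positive literal.* With probability $\kappa$, pay $\tilde e_i$ and reach the variable at time 4. Otherwise pay a draw from $(\nu^\star-\kappa\nu_{0,i})/(1-\kappa)$ and terminate.
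- *Negative literal.* With probability $\kappa$, pay $\tilde l_b+\tilde e_{i'}$ with one of the summands $h\tilde l_1$ omitted, and reach the variable at time $4+k$. Otherwise pay a draw from $(\nu^\star-\kappa\nu_{b,i'})/(1-\kappa)$ and terminate.

If the variable is reached from a positive literal, the return has law $\nu_{0,i}$ when the literal is true and $\nu_{1,i}$ when it is false. For a negative literal, these laws are $\nu_{b,i'}$ and $\nu_{b,i'+1}$.

A stationary policy defines a random assignment through independent draws of its actions at the variable states. This assignment is independent of the selected literal. The return thus has law $\nu(m_1,m_2)$, where $m_1$ is the probability that the selected literal is positive and false, and $m_2$ that it is negative and false.

For a satisfiable formula, some stationary policy has $m_1=m_2=0$. For a formula of the other kind, every stationary policy has $m_1+m_2\ge1/10$, since all literals of a violated clause are false.

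**Step 3: Finite lotteries.** The construction uses six bounded lotteries, which do not depend on the formula, and each trajectory draws at most two. Replace them by fine finite rational approximations. By Lemma 2.4, applied to the laws $\nu(m_1,m_2)$, this changes the score of each stationary policy by at most $\epsilon$, uniformly over formulas.

For a satisfiable formula, an $\epsilon$-optimal stationary policy now scores at least $\rho^\star-2\epsilon$. By (4), it must have $m_1+m_2<1/10$. For a formula of the other kind, no stationary policy has this property. Since $m_1+m_2$ is computable from the policy in polynomial time, the two cases can be distinguished. ∎

### B.6 Proof of Proposition 3.6

Fix a small rational $\delta>0$. Truncate at a constant horizon and round each discounted reward to a fixed grid, so that every return changes by at most $\delta$. The rounded return takes values in a fixed finite set. Augment the state with the time and the rounded accumulated reward. The achievable laws of the rounded return form a linear image of the occupancy polytope of this augmented MDP, which has polynomial size.

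For continuous $\rho$, fix a finite rational $\delta$-net of the laws on that finite set, sorted by score. Linear programming finds the best net point within $\delta$ of an achievable law, together with a policy achieving that law. Uniform continuity makes this policy $\epsilon$-optimal for small $\delta$.

For VaR, note that $\operatorname{VaR}_\alpha[\tilde g]\ge\tau$ exactly when $\mathbb P[\tilde g<\tau]\le\alpha$. Minimize this probability for each grid value $\tau$ and select the largest feasible one. Rounding changes VaR by at most $\delta$, so the resulting policy is $2\delta$-optimal. ∎

## Appendix C: Proofs of Section 4

We omit tildes in this appendix. We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E[V_{i+1}|\mathcal F_i]\le V_i-X_i+Y_i$, then almost surely on $\{\sum Y_i<\infty\}$ the sequence $V_i$ converges and $\sum X_i<\infty$.

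### C.1 An Escape Lemma

**Lemma C.1.** Let $\beta_i>0$ be deterministic and square-summable. Let $L_i$ and $\xi_{i-1}$ be $\mathcal F_i$-measurable, and let $E_i\in\mathcal F_i$. Suppose that, for constants $c,C>0$, on $E_i$ we have
$$L_{i+1}\ge L_i+\beta_i\xi_i,\qquad|\xi_i|\le C,\qquad\mathbb E[\xi_i|\mathcal F_i]=0,\qquad\mathbb E[\xi_i^2|\mathcal F_i]\ge c.$$
Then, almost surely, if $E_i$ holds for all large $i$ and $L_i\to0$, then $L_i<0$ for all large $i$.

*Proof.* Assume $c\le1\le C$. Off $E_i$, replace $\xi_i$ by an independent random sign, enlarging the filtration. The three conditions on $\xi_i$ then hold everywhere.

Let $T_i:=\sum_{l\ge i}\beta_l\xi_l$ and $\varsigma_i^2:=\sum_{l\ge i}\beta_l^2$. Condition on $\mathcal F_i$. Then $T_i$ has mean zero and second moment in $[c\varsigma_i^2,C^2\varsigma_i^2]$. Its fourth moment is $O(\varsigma_i^4)$ by Azuma's inequality. Hölder's inequality,
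$$\mathbb E[T_i^2]\le\mathbb E[|T_i|]^{2/3}\,\mathbb E[T_i^4]^{1/3},$$
gives $\mathbb E[(T_i)_+]=\mathbb E[|T_i|]/2=\Omega(\varsigma_i)$. By Cauchy–Schwarz, $\mathbb P[T_i>0|\mathcal F_i]\ge p_0$ for some $p_0>0$ that depends only on $c$ and $C$.

Let $A_m$ be the event that $E_l$ holds for all $l\ge m$ and $L_l\to0$. On $A_m$ we have $0\ge L_i+T_i$ for $i\ge m$. Hence $\mathbb P[A_m|\mathcal F_i]\le1-p_0$ on $\{L_i\ge0\}$. By Lévy's zero-one law, $\mathbb P[A_m|\mathcal F_i]\to1$ almost surely on $A_m$. Thus $L_i<0$ eventually on $A_m$, for every $m$. ∎

### C.2 Proof of Theorem 4.1

**Construction.** Choose $j_0$ maximizing $\omega_j$ and any $j_1\ne j_0$. Choose numbers $x_1<\dots<x_J$ with consecutive gaps of at least 10 such that
$$|(x_j-x_{j_0})-\gamma(x_{j'}-x_{j_1})|\ge10\qquad\text{for all }j\ne j_0\text{ and all }j'.\tag{5}$$
These linear forms are nonzero because $\gamma<1$, so a large multiple of a generic increasing vector works.

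Let $d_{j_1}:=1$, $d_{j_0}:=-\omega_{j_1}/\omega_{j_0}$, and $d_j:=0$ otherwise. Then $|d_j|\le1$ and $\sum_j\omega_jd_j=0$. With $\zeta:=\gamma\omega_{j_0}/10$, define the intervals
$$I_j^{\mathrm{stop}}:=x_j+d_j+(-\zeta,\zeta],\qquad I_j^{\mathrm{go}}:=x_j+(-\zeta,\zeta]\ \ (j\ne j_0),\qquad I_{j_0}^{\mathrm{go}}:=x_{j_0}+(-1,1].$$
For $j\ne j_0$, let $n_j$ count the indices $j'$ with $x_{j_0}+\gamma(x_{j'}-x_{j_1})<x_j$. Set $n_{j_0}:=j_1-1/2$ and $\lambda:=1/(10J)$.

The non-terminal states are $v\in\mathbb Z/3\mathbb Z$. With probability $\lambda$, go moves from $v$ to $v-1$ and pays
$$b:=x_{j_0}-\gamma(x_{j_1}+1/2).$$
All other transitions terminate. Choose their rewards so that, for every $q\in I_j^a$,
$$\mathbb P[\text{action }a\text{ terminates with reward}<q]=\begin{cases}\alpha_j&\text{if }a=\mathrm{stop},\\ \alpha_j-\lambda n_j/J&\text{if }a=\mathrm{go}.\end{cases}\tag{6}$$
For each action, (6) leaves mass at least $9\lambda$ between consecutive intervals, and at least $4\lambda$ both below the first and above the last. Put mass $2\lambda$ at each endpoint of each interval. Put the remainder midway between consecutive intervals and at $x_1-10$ and $x_J+10$.

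Let $\mathcal F_i$ contain the history up to and including the choice of $a_i^\star$. The *drift* of a coordinate is the conditional mean of the bracket in (1), and its *noise* is the remainder. The noise is bounded by 1, so its $\beta_i$-weighted series converges almost surely. Since $\sum\beta_i=\infty$, almost surely:

$(*)$ A convergent coordinate cannot have a drift that eventually keeps one sign and stays bounded away from zero.

**Step 1: Each coordinate approaches its interval.** By (6) and the endpoint masses, $q_i(v,j,a)$ has drift at least $\lambda$ to the left of $I_j^a$ and at most $-\lambda$ to its right. Its distance $\varrho_i$ to the interval thus satisfies
$$\mathbb E[\varrho_{i+1}^2|\mathcal F_i]\le\varrho_i^2-2\lambda\beta_i\varrho_i+\beta_i^2.$$
By Robbins–Siegmund, $\varrho_i\to0$.

Call a round *settled* if every coordinate is within $\zeta$ of its interval. Almost surely all late rounds are settled. In such a round, $|q_i(v,j,a)-x_j|\le2$. The rewards $x_1-10$ and $x_J+10$ then make all indicators in (1) equal to 1 and to 0, respectively. Hence the noise of any convex combination of the coordinates of one pair $(v,a)$ has conditional variance at least $\lambda/2$.

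**Step 2: All but three coordinates converge and eventually have zero drift.** Call the coordinates $q(v,j_0,\mathrm{go})$ *active* and the others *passive*. In a settled round, a passive coordinate has zero drift inside its interval. For stop, this is (6). For go, (5) shows that exactly $n_j$ of the targets $b+\gamma q_i(v-1,j',a_i^\star(v-1))$ lie below the coordinate, whichever action is greedy. Their contribution cancels the correction in (6).

Fix a passive coordinate $q_i$, with interval $(\ell,\ell']$. For any $c$ in the interval, the product of $q_i-c$ and the drift is nonpositive in settled rounds. Only finitely many rounds are unsettled, so $(q_i-c)^2$ converges by Robbins–Siegmund. Using two values of $c$ shows that $q_i$ converges.

The limit is almost surely not $\ell$. To see this, apply Lemma C.1 to $L_i=q_i-\ell$, with $E_i$ the event that round $i$ is settled and $q_i\le\ell'$. The drift is nonnegative on $E_i$. If $q_i\to\ell$, the lemma gives $q_i<\ell$ eventually. The drift is then at least $\lambda$, contradicting $(*)$. The same argument with $L_i=\ell'-q_i$ excludes the limit $\ell'$.

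Call a settled round *regular* if every passive coordinate lies in its interval. We have shown that almost surely all late rounds are regular.

**Step 3: The only possible limit is a tie at all three states.** Define
$$z_i(v):=q_i(v,j_0,\mathrm{go})-x_{j_0},\qquad D_i(v):=Q_i(v,\mathrm{go})-Q_i(v,\mathrm{stop}).$$
Let $\chi_i(v)$ be $1$ if $a_i^\star(v)=\mathrm{go}$ and $-1$ otherwise. Since $\sum_j\omega_jd_j=0$, in regular rounds
$$|D_i(v)-\omega_{j_0}z_i(v)|\le2\zeta=\omega_{j_0}\gamma/5.\tag{7}$$

The $j'$-th target from $v-1$ lies below the active coordinate of $v$ exactly when
$$q_i\big(v-1,j',a_i^\star(v-1)\big)<x_{j_1}+1/2+z_i(v)/\gamma.$$
Consider a regular round with $|z_i(v)|\le\gamma/4$. The inequality then holds for $j_1$ indices if $\chi_i(v-1)=1$, and for $j_1-1$ indices otherwise. By (6),
$$\text{the drift of }z_i(v)\text{ is }-\frac{\lambda}{2J}\,\chi_i(v-1).\tag{8}$$
Moreover, with the other coordinates fixed, this drift is a nonincreasing function of $z_i(v)$ on the whole line.

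Suppose that $Q_i$ converges. By Step 2, $z_i$ converges too. Denote the limits of $z_i$ and $D_i$ by $z$ and $D$.

If $D(v-1)>0$, then eventually $\chi_i(v-1)=1$, so the drift of $z_i(v)$ is at most $-\lambda/(2J)$ whenever $z_i(v)\ge-\gamma/4$. By $(*)$ we have $z(v)\le-\gamma/4$, and (7) gives $D(v)<0$. Likewise, $D(v-1)<0$ implies $D(v)>0$. Signs cannot alternate around a cycle of length three, so $D=0$.

By (7), $|z(v)|\le\gamma/5$ for each $v$. Thus, almost surely on the event that $Q_i$ converges, $D_i\to0$ and the events
$$E_i:=\{\text{round }i\text{ is regular and }\max_v|z_i(v)|\le\gamma/4\}$$
hold for all large $i$.

**Step 4: Convergence to the tie has probability zero.** On $E_i$, passive coordinates have zero drift. By (8), the drift of $D_i(v)$ is $-c\,\chi_i(v-1)$, where $c:=\omega_{j_0}\lambda/(2J)$.

Order the three states by $D_i$, breaking ties by $\chi_i$ and then by index. Let $v^+$ be the largest and $v^-$ the smallest. Greediness makes $\chi_i$ nondecreasing in this order. The drift of $D_i(v^+)-D_i(v^-)$ is
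$$c\,\big(\chi_i(v^--1)-\chi_i(v^+-1)\big).$$
On a three-cycle, either $v^--1=v^+$ or $v^+-1=v^-$. In both cases this drift is nonnegative.

Let $L_i:=\max_vD_i(v)-\min_vD_i(v)$. On $E_i$,
$$L_{i+1}\ge D_{i+1}(v^+)-D_{i+1}(v^-)\ge L_i+\beta_i\xi_i,$$
where $\xi_i$ is a signed sum of the independent noises of four scores. It is centered and bounded by 4, and its conditional variance is at least $\lambda/2$ by Step 1.

Since $L_i$ is never negative, Lemma C.1 shows that with probability zero $E_i$ holds eventually and $L_i\to0$. By Step 3, $Q_i$ converges with probability zero. ∎
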